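# Max Alignment Beyond $\ell_p$: Optimality Among All Convex and Monotone Converter Rails

Claude

*Autonomous unpublished manuscript*

## Abstract

Max alignment sets the range, or *rail*, of a uniform converter to the largest magnitude in its input vector. Wu et al. (2026) proved that, in fixed dimension $D$, this choice is asymptotically optimal among the rails $A\|x\|_p$ as the number $K$ of quantization intervals grows. Under the same hypotheses, we prove optimality among all convex rails and all monotone subhomogeneous rails. These include every norm and every percentile rule, and they may be retuned for each distribution and precision. We also let the dimension grow. Over distributions with a variation parameter at most $T$, the largest relative gain of a monotone rail has order $\min\{1,D/K^2+T/K\}$. For convex rails the same holds up to a factor $\log K$ in the term $T/K$. For unrestricted rails, the sharp order has one additional term, $\sqrt{(\log K)/D}$. None of the guarantees assumes independent coordinates.

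## 1 Introduction

An analog matrix–vector product begins by passing a digital vector through a converter with finitely many levels. A rail that is too small clips the large coordinates, and one that is too large coarsens all of them. Since activation statistics drift during training, a rule that needs no calibration is valuable. The standard such rule is the max-aligned rail $\|x\|_\infty$.

Wu et al. (2026, Theorem 1) justify this rule by comparing it with the two-parameter family $A\|x\|_p$. That comparison omits static thresholds, percentiles, weighted or rotated norms, and per-vector search. It also keeps the dimension fixed, although their experiments show the gap opening at large widths. We therefore ask:

> **Q)** *Against which rails, and at which widths, is max alignment optimal?*

**Our contributions.**

- **C1) Optimality over general rails.** With no added assumption on the input, max alignment is asymptotically optimal among all convex rails and all monotone subhomogeneous rails. Every asymptotically optimal sequence in these families converges to it (Theorem 1).
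- **C2) Guarantees at every width and precision.** We bound the gain of both families, and of arbitrary rails, for all $D$ and $K$ (Theorem 2). For Gaussian and Laplace inputs, no rail asymptotically beats max alignment when $\log K\ll D\ll K^2$ (Corollary 3).
- **C3) Matching examples.** The bounds for monotone and arbitrary rails are sharp up to absolute constants, and the clipping term has the exact constant (Theorem 4).

### 1.1 Converter and Rail Model

**Quantizer and distortion.** Throughout, $D,K\ge2$ and $d=D-1$. The letter $C$ denotes absolute constants. Let $\mathcal A_K=\{-1+2k/K:0\le k\le K\}$. For $c\ge0$, the quantizer $Q_{K,c}$ maps each coordinate to a nearest point of $c\mathcal A_K$. A *rail* is a Borel function $s:\mathbb R^D\to[0,\infty)$, and its distortion under a law $\mathcal V$ is
$$R_K(s)=\frac1D\,\mathbb E_{x\sim\mathcal V}\|Q_{K,s(x)}(x)-x\|_2^2 .$$
Write $R_K^{\max}$ for the distortion of $s(x)=\|x\|_\infty$. We call $\mathcal V$ *admissible* if it is absolutely continuous and $\mathbb E\|x\|_2^2<\infty$. These are the hypotheses of Wu et al.

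**Rail families.** We compare four families.

- $\mathcal S_{\ell_p}$ consists of the rails $A\|x\|_p$ with $A>0$ and $p\in[1,\infty]$.
- $\mathcal S_{\rm cvx}$ consists of all convex rails. It contains every norm.
- $\mathcal S_{\rm mon}$ consists of the rails satisfying
$$s(a_1x_1,\dots,a_Dx_D)\le\max\{1,a_1,\dots,a_D\}\,s(x)\qquad\text{for all }x\text{ and all }a\in(0,\infty)^D.\tag{1}$$
- $\mathcal S_{\rm all}$ consists of all rails.

Condition (1) says that shrinking a coordinate cannot raise the rail, and that $s(\lambda x)\le\lambda s(x)$ for $\lambda\ge1$. We call these rails *monotone* for short. They include constants, weighted $\ell_p$ statistics for $0<p\le\infty$, and percentiles and top-$k$ means of the magnitudes. The family is closed under sums, positive multiples, minima and maxima. Both $\mathcal S_{\rm mon}$ and $\mathcal S_{\rm cvx}$ contain $\mathcal S_{\ell_p}$.

**Gain.** The fraction of the max-aligned distortion that a family can remove is
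$$G_K(\mathcal S;\mathcal V)=1-\inf_{s\in\mathcal S}R_K(s)/R_K^{\max}\in[0,1].$$
The theorem of Wu et al. states that $G_K(\mathcal S_{\ell_p};\mathcal V)\to0$ for each admissible $\mathcal V$.

### 1.2 Related Work

The approximate uniformity of fine rounding errors on a fixed grid goes back to Bennett (1948); see Jimenez et al. (2007) for a rigorous treatment. Clipping thresholds are optimized by Hui and Neuhoff (2001), Banner et al. (2019) and Sakr et al. (2022). Ordentlich and Polyanskiy (2026) analyze the max rule itself at high rate. The best scale for a given vector can be computed exactly (Idelbayev et al., 2021; Amboage et al., 2026; Wei et al., 2026). For floating-point formats, Gupta et al. (2026) observe that the benefit of scale search falls with block size. For i.i.d. Gaussian weights, von Berg et al. (2026) prove convergence of the loss uniformly over scales. Their additive error is $O(K/\log D)$, which addresses large width at fixed precision.

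The closest work is Wu et al. (2026). We take from it the decomposition by the maximal coordinate, the weighting by $\|x\|_\infty^2$, and the use of a cubic primitive of the rounding error. Its proof relies on compactness in $1/p$ and on an explicit derivative of the $\ell_p$ norm. We replace these steps by a pointwise inequality whose remainder is controlled by integration by parts, in the spirit of Stein (1981). For unrestricted rails we also use two standard devices: Gibbs smoothing of a minimum, as in Chatterjee (2005), and a second-moment argument with Riesz products.

## 2 Optimality of Max Alignment over General Rails

### 2.1 High precision at fixed width

**Theorem 1 (Asymptotic optimality and uniqueness).** *For every admissible $\mathcal V$,*
$$\lim_{K\to\infty}K^2\inf_{s\in\mathcal S_{\rm mon}\cup\mathcal S_{\rm cvx}}R_K(s)=\lim_{K\to\infty}K^2R_K^{\max}=\frac{D-1}{3D}\,\mathbb E\|x\|_\infty^2 .$$
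*Moreover, if $s_K\in\mathcal S_{\rm mon}\cup\mathcal S_{\rm cvx}$ and $R_K(s_K)/R_K^{\max}\to1$, then $s_K(x)/\|x\|_\infty\to1$ in probability.*

The proof is in Appendix C.1. Its idea is that, while the selected levels $q\in\mathcal A_K^D$ stay fixed, the error $x-s(x)q$ has Jacobian $I-q\nabla s^{\mathsf T}$. This matrix has rank at least $D-1$, so the rail can hold the error of only one coordinate constant. Monotonicity or convexity forces the other errors to average out. Max alignment already removes the error of one coordinate, and does so with the smallest rail that avoids clipping.

Some restriction on the rails is necessary. At fixed $D$, we have $G_K(\mathcal S_{\rm all};\mathcal V)\to1$ for every admissible law (Remark 10).

### 2.2 Finite precision and growing width

A rate requires a measure of regularity. Let $J$ be the index of the largest magnitude, and put
$$M=|x_J|,\qquad u=(x_i/x_J)_{i\ne J}\in\Omega:=(-1,1)^d .$$
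Let $f$ be the conditional density of $u$ given $(J,x_J)$, extended by zero outside $\Omega$. Write $\operatorname{TV}_j(f)$ for its essential total variation along a line in direction $j$, including boundary jumps. Define
$$\tau(f)=\frac1d\sum_{j=1}^d\int\operatorname{TV}_j(f)\,du_{-j},\qquad T(\mathcal V)=\frac{\mathbb E[M^2\tau(f)]}{\mathbb E[M^2]} .$$
The parameter $T(\mathcal V)$ is scale invariant and at least one. It equals one for the uniform law on $[-1,1]^D$, in every dimension.

**Theorem 2 (Finite-precision guarantees).** *Let $\mathcal V$ be admissible with $T(\mathcal V)\le T$. For all $D,K\ge2$,*
$$\begin{aligned}
G_K(\mathcal S_{\rm mon};\mathcal V)&\le\frac{d}{d+3K^2}+\frac{160\,T}{K},\\
G_K(\mathcal S_{\rm cvx};\mathcal V)&\le\frac{d}{d+3K^2}+\frac{C\,T\log K}{K},\\
G_K(\mathcal S_{\rm all};\mathcal V)&\le\frac{d}{d+3K^2}+\frac{21\,T}{K}+48\sqrt{\frac{\log K}{d}} .
\end{aligned}$$

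The proof is in Appendix C.2. For comparison, the appendix of Wu et al. gives a lower bound over $\mathcal S_{\ell_p}$ with relative error $(2\sqrt d+24T_0^2)/K$. Our dimension term is of order $d/K^2$ instead of $\sqrt d/K$, and our regularity term is linear. The regularity parameters differ: $T_0$ controls one-dimensional marginals for all norm orders, whereas $T$ controls conditional densities for the max norm alone.

**Corollary 3 (Gaussian and Laplace inputs).** *A centered Gaussian law whose covariance has condition number $\kappa$ satisfies $T(\mathcal V)\le C\sqrt{\kappa\log D}$. A law with i.i.d. centered Laplace coordinates satisfies $T(\mathcal V)\le C\log D$. For these laws, with $\kappa$ bounded, let $K\to\infty$ with $D=o(K^2)$. Then $G_K(\mathcal S_{\rm mon}\cup\mathcal S_{\rm cvx};\mathcal V)\to0$. If also $D/\log K\to\infty$, then $G_K(\mathcal S_{\rm all};\mathcal V)\to0$.*

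The proof is in Appendix C.3.

## 3 Sharpness in Width, Precision, and Regularity

Each term in Theorem 2 corresponds to a way of beating max alignment. A rail can clip the largest coordinate to refine the grid for the others. It can avoid a resonance between the grid and the density. If unrestricted, it can also try many grids and keep the one that fits best. Let
$$G^*(\mathcal S)=\sup\{G_K(\mathcal S;\mathcal V):\mathcal V\text{ admissible on }\mathbb R^D,\ T(\mathcal V)\le T\}.$$

**Theorem 4 (Worst-case gain).** *There is an absolute constant $C_0$ such that, for all $D\ge2$ and $K,T\ge C_0$,*
$$G^*(\mathcal S_{\ell_p})\asymp G^*(\mathcal S_{\rm mon})\asymp\min\Big\{1,\frac D{K^2}+\frac TK\Big\},\qquad
G^*(\mathcal S_{\rm all})\asymp\min\Big\{1,\frac D{K^2}+\frac TK+\sqrt{\frac{\log K}D}\Big\},$$
*with absolute implied constants. Moreover, if $d\le3K^2$, some admissible law with $T(\mathcal V)\le2$ has $G_K(\mathcal S_{\ell_p};\mathcal V)\ge d/(d+3K^2)-2/K$.*

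The proof is in Appendix C.4. Fix $T\ge C_0$ and let $K\to\infty$. The worst-case gain of monotone or convex rails then vanishes if and only if $D\ll K^2$. The worst-case gain of unrestricted rails vanishes if and only if $\log K\ll D\ll K^2$.

## 4 Conclusion, Limitations, and Future Work

At high precision and fixed width, no choice of norm, percentile or static threshold improves the leading distortion of max alignment. For regular inputs this remains true up to widths $o(K^2)$. Once the width also far exceeds the number of bits, even exact per-vector search has vanishing relative benefit.

**Limitations.** Our constants are not optimized, and Theorem 2 is uninformative at four to six bits. The results concern squared reconstruction error on a uniform grid, and do not address read noise or training loss.

**Future Work.** We do not know whether the factor $\log K$ in the convex bound is necessary.

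## References

- J. Amboage, P. Monteagudo-Lago, I. Colbert, G. Franco, N. Fraser. Optimal post-training quantization scales and where to find them. arXiv:2606.10890, 2026.
- R. Banner, Y. Nahshan, D. Soudry. Post training 4-bit quantization of convolutional networks for rapid-deployment. *NeurIPS*, 2019.
- W. R. Bennett. Spectra of quantized signals. *Bell Syst. Tech. J.* 27, 1948.
- C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
- B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.
- T. Gupta et al. Search your block floating point scales! arXiv:2605.12464, 2026.
- D. Hui, D. L. Neuhoff. Asymptotic analysis of optimal fixed-rate uniform scalar quantization. *IEEE Trans. Inf. Theory* 47, 2001.
- Y. Idelbayev et al. Optimal quantization using scaled codebook. *CVPR*, 2021.
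- D. Jimenez, L. Wang, Y. Wang. White noise hypothesis for uniform quantization errors. *SIAM J. Math. Anal.* 38, 2007.
- O. Ordentlich, Y. Polyanskiy. High-rate quantized matrix multiplication I. arXiv:2601.17187, 2026.
- C. Sakr et al. Optimal clipping and magnitude-aware differentiation for improved quantization-aware training. *ICML*, 2022.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
- J. von Berg, M. Datres, C. Kneißl, G. Kutyniok. Scale sensitivity in low-bit post-training quantization: Curvature of the quantization error landscape. arXiv:2609.37416, 2026.
- Z. Wei et al. The complexity of exact quantization with scaled codebooks. arXiv:2612.45115, 2026.
- Z. Wu, T. Gokmen, O. Fagbohungbe, T. P. Xiao, T. Chen. Making analog training scale: Co-designing mapping, optimizer, and converters. arXiv:2609.36584, 2026.

# Supplementary Material

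## A Notation and Basic Estimates

### A.1 Reduction to one face

For $|t|\le1$ and $c\ge0$, let $q(t,c)\in\mathcal A_K$ be the selected level. Put $u_0=1$ and
$$z(t,c)=K\big(t-c\,q(t,c)\big),\qquad Z(u,c)=\sum_{i=0}^d z(u_i,c)^2 .$$
With $(J,x_J)$ fixed, regard $s(x)/M$ as a function $c(u)$ on $\mathbb R^d$. If $s$ is convex, so is $c$. If $s$ satisfies (1), so does $c$ in its $d$ variables, by taking $a_J=1$.

Write $\mathbb E_f$ for expectation over $u\sim f$, and set $\mathbb E^*[F]=\mathbb E[M^2F]/\mathbb E[M^2]$. Symmetry and homogeneity of the grid give
$$R_K(s)=\frac{\mathbb E[M^2]}{DK^2}\,\mathbb E^*\,\mathbb E_f Z(u,c(u)).\tag{2}$$
In the rest of Appendix A and in Appendix B, $f$ is any probability density on $\Omega$ with $\tau=\tau(f)<\infty$. The index $j$ always ranges over $1,\dots,d$.

**Lemma 5 (Estimates along lines).**

1. *If $F_j\ge0$ and $\int_{-1}^1F_j\,du_j\le a$ on almost every line in direction $j$, then $\sum_j\mathbb E_fF_j\le ad\tau/2$. In particular, $\sum_j\Pr_f(|u_j|\le b)\le bd\tau$, and $\tau\ge1$.*
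2. *Let $I\subset(-1,1)$ be an interval. If $|F_j|\le a$ and $F_j$ is Lipschitz in $u_j\in I$, uniformly over almost all lines, then $\sum_j|\mathbb E_f[\mathbf 1_I(u_j)\partial_jF_j]|\le ad\tau$.*

*Proof.* On each line, $f$ is nonnegative and vanishes outside $[-1,1]$. Its essential supremum is therefore at most $\operatorname{TV}_j(f)/2$, which gives part 1. The special cases use $F_j=\mathbf 1_{\{|u_j|\le b\}}$ and then $b=1$. For the same reason, $\operatorname{TV}_j(f\mathbf 1_I)\le\operatorname{TV}_j(f)$. Integration by parts on each line gives part 2. ∎

### A.2 A pointwise inequality

With $z=z(t,c)$ and $\sigma=\min\{c,2\}$, define the following functions of $(t,c)$:
$$\ell=\min\{z^2,\sigma^2\},\qquad\phi=\Big(z^2-\frac{\sigma^2}3\Big)\mathbf 1_{\{|z|<\sigma\}},\qquad\Phi=-\frac z3(\sigma^2-z^2)_+ .$$
Directly from these definitions,
$$\ell\ge\frac{\sigma^2}3+\phi,\qquad-\frac43\le\phi\le3,\qquad|z\phi|\le3\sigma\le6,\qquad|\Phi|\le2.\tag{3}$$
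A subscript $i$ means evaluation at $t=u_i$. We also need a clipping penalty $P$, a truncated loss $L$, and a benchmark $B$:
$$P(c)=\min\{d,(K-(K+1)c)_+^2\},\qquad L(u,c)=P(c)+\sum_{i=0}^d\ell_i,\qquad B(c)=P(c)+\frac d3\min\{c^2,2\}.$$
These are continuous in $c\ge0$, and $|L-B|\le8d$. Finally, put
$$\gamma=\frac{3K^2}{d+3(K+1)^2}.$$
Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and set $e_0=0$.

**Lemma 6 (Truncated loss and its primitive).**

1. *We have $Z\ge L$ and $B\ge\gamma d/3$.*
2. *If $w_0,\dots,w_d\in[0,1]$ and $\sum_iw_i\ge d$, then*
$$L-B\ge\tfrac12\mathbf 1_{\{c\ge2\}}+\sum_{i=0}^dw_i\phi_i.\tag{4}$$
3. *On an open set where $c(u)$ is positive and locally Lipschitz, each $\Phi_i$ is locally Lipschitz. Almost everywhere on that set,*
$$\nabla\Phi_i=K\phi_i\,(e_i-q_i\nabla c)+\beta_i\nabla\sigma,\qquad|\beta_i|\le3.\tag{5}$$

*Proof.* If $P(c)>0$, then $c<1$ and $z_0=K(1-c)>c$. Hence $z_0^2-\ell_0\ge(z_0-c)^2\ge P(c)$, and $Z\ge L$ follows. The bound on $B$ is immediate if $P=d$ or $c^2\ge2$. Otherwise, Cauchy–Schwarz gives
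$$K\le(K-(K+1)c)_++(K+1)c\le\sqrt B\,\sqrt{1+3(K+1)^2/d},$$
which is the claimed bound.

For part 2, (3) gives $\sum_i\ell_i\ge\sum_iw_i\ell_i\ge d\sigma^2/3+\sum_iw_i\phi_i$. The difference $\sigma^2-\min\{c^2,2\}$ is nonnegative, and equals $2$ when $c\ge2$.

For part 3, let $\Psi(z,\sigma)=-z(\sigma^2-z^2)_+/3$. The points $Kcq$, $q\in\mathcal A_K$, are spaced $2c\ge2\sigma$ apart. Therefore
$$\Phi(t,c)=\sum_{q\in\mathcal A_K}\Psi(K(t-cq),\sigma),\tag{6}$$
and only the selected level can contribute. This proves the Lipschitz property. On the open set $\{|z_i|<\sigma\}$, the level $q_i$ is locally constant, and differentiation gives (5) with $\beta_i=-2z_i\sigma/3$. On the complement, $\Phi_i=0$, so $\nabla\Phi_i=0$ almost everywhere and (5) holds with $\beta_i=0$. ∎

**The max rail.** When $c\equiv1$, we have $z_0=0$ and $z_j^2=1/3+K^{-1}\partial_j\Phi_j$ almost everywhere. In this case $|\Phi_j|\le1/6$, so Lemma 5 gives
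$$\Big|\mathbb E_fZ(u,1)-\frac d3\Big|\le\frac{d\tau}{6K}.\tag{7}$$

## B Lower Bounds on One Face

If $c$ is monotone or convex, each coordinate line splits into two intervals on which $\sigma\in[0,2]$ is monotone. Lemma 5 then gives
$$\sum_j\mathbb E_f|\partial_j\sigma|\le2d\tau.\tag{8}$$

### B.1 Monotone rails

**Lemma 7.** *If $c\ge0$ satisfies (1), then $\mathbb E_f[L(u,c(u))-B(c(u))]\ge-50d\tau/K$.*

*Proof.* **Choice of weights.** Replacing $c$ by $c+\varepsilon$ and letting $\varepsilon\downarrow0$, we may assume $c>0$. Within an open orthant, (1) gives
$$|\log c(u)-\log c(u')|\le\max_j|\log(u_j/u_j')| .$$
Thus $c$ is locally Lipschitz there. At points of differentiability, (1) also gives
$$\theta_j:=\frac{u_j\partial_jc}{c}\ge0,\qquad\Theta:=\sum_j\theta_j\le1 .$$
Take $w_0=\Theta$ and $w_j=1-\theta_j$. These weights lie in $[0,1]$ and sum to $d$.

**The maximal coordinate.** Since $Kq_0c=K-z_0$, taking the inner product of (5) with $u$ gives
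$$Kw_0\phi_0=-u\cdot\nabla\Phi_0+z_0\phi_0\Theta+\beta_0\,u\cdot\nabla\sigma .$$
Each of the last two terms has magnitude at most $6$, because $0\le u_j\partial_j\sigma\le2\theta_j$. The same calculation in one coordinate shows that $u_j\partial_j\Phi_0$ is bounded. Hence $u_j\Phi_0$ is uniformly Lipschitz in $u_j$ on $(-1,0)$ and on $(0,1)$.

Write $u\cdot\nabla\Phi_0=\sum_j\partial_j(u_j\Phi_0)-d\Phi_0$ and apply Lemma 5 on both intervals. This yields
$$K\,\mathbb E_f[w_0\phi_0]\ge-4d\tau-2d-12\ge-18d\tau.\tag{9}$$

**The other coordinates.** Since $Kq_jc=Ku_j-z_j$, the $j$th component of (5) gives
$$Kw_j\phi_j=\partial_j\Phi_j-\beta_j\partial_j\sigma-z_j\phi_j\frac{\partial_jc}{c}.$$
Let $N_j=\{|u_j|\le12/K\}$. Where $c<2$, the last term has magnitude at most $3|\partial_j\sigma|$. Where $c\ge2$ and $u\notin N_j$, its magnitude is at most $6\theta_j/|u_j|\le K\theta_j/2$. On $N_j$, we use only $w_j\phi_j\ge-4/3$. Since $\Theta\le1$, summing gives
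$$\tfrac12\mathbf 1_{\{c\ge2\}}+\sum_jw_j\phi_j\ge\sum_j\Big[\frac1K\mathbf 1_{N_j^c}\,\partial_j\Phi_j-\frac6K|\partial_j\sigma|-\frac43\mathbf 1_{N_j}\Big].$$
Outside $N_j$ we have $|\partial_j\sigma|\le2/|u_j|\le K/6$, so $\partial_j\Phi_j$ is bounded there. By Lemma 5 and (8), the right side has expectation at least $-(4+12+16)d\tau/K$. Adding (9) and applying (4) completes the proof. ∎

### B.2 Convex rails

For a convex rail, the weights above need not lie in $[0,1]$. The difficult case is $q_i\partial_ic\approx1$, where the $i$th error barely changes along $e_i$. In that case we differentiate along a level set of $c$ instead.

**Lemma 8.** *If $c\ge0$ is convex on $\mathbb R^d$, then $\mathbb E_f[L(u,c(u))-B(c(u))]\ge-Cd\tau(\log K)/K$.*

*Proof.* Mollifying $c$ and adding a small constant preserves convexity and approximates $c$ uniformly on $\overline\Omega$. We may therefore assume that $c$ is smooth and positive. Write $g=\nabla c$ and $H=\nabla^2c\succeq0$.

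**Cutoffs.** Choose smooth functions as follows. Only $\zeta$ depends on $K$.

- $\zeta:\mathbb R\to[0,1]$ equals one for $1/2\le|t|\le2K$, is supported in $1/4\le|t|\le4K$, and satisfies $|t\zeta'(t)|\le C$.
- $\chi:\mathbb R\to[0,1]$ equals one on $[3/4,5/4]$ and is supported in $[1/2,3/2]$.
- $\rho:[0,\infty)\to[0,4]$ vanishes on $[0,1/4]$, equals $1/t$ for $t\ge1/2$, and satisfies $t\rho(t)\le1$.

Set $\alpha(t)=\chi(t)+(1-\chi(t))/(1-t)$, with $\alpha(1)=1$. This function is smooth and bounded. Also $|\alpha'(t)|\le C(1+|t|)^{-2}$ and $|t\rho'(t)|\le C$.

**Vector fields and weights.** Put
$$\zeta_j=\zeta(g_j),\qquad v_j=\operatorname{sgn}(g_j)\zeta_j^2,\qquad S=v\cdot g=\sum_j\zeta_j^2|g_j|,\qquad m_j=\chi(q_jg_j)g_j .$$
Nonzero levels have magnitude in $[1/K,1]$. Moreover, $q_0\ge|q_j|$, because $|u_j|<1$ and the grid is symmetric. Consequently,
$$q_jg_j\in[1/2,3/2]\quad\Longrightarrow\quad\zeta_j=1,\quad S\ge|g_j|\ge\tfrac12,\quad q_0S\ge\tfrac12.\tag{10}$$
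In particular, $\sum_j|m_j|\le S$. With the convention $0/0=0$, define
$$V_0=-\rho(q_0S)\,v,\qquad V_j=\alpha(q_jg_j)\,e_j-\frac{m_j}{S}\,v,\qquad w_i=V_i\cdot(e_i-q_ig).$$
Using $\alpha(t)(1-t)=1-t\chi(t)$, we find
$$w_0=q_0S\rho(q_0S),\qquad w_j=1-|m_j|/S .$$
All these weights lie in $[0,1]$. By (10), either every $m_j$ vanishes or $w_0=1$. In both cases $\sum_iw_i\ge d$. The definitions also give
$$\sum_{i=0}^d|V_i\cdot e_j|\le C\qquad\text{for every }j.\tag{11}$$

For a fixed value of $q_i$, the field $V_i$ is smooth, since $S\ge1/2$ on the support of the term containing $1/S$. From now on, derivatives of $V_i$ and $m_j$ are taken with the levels held fixed. By (6), the field $W=\sum_i\Phi_iV_i$ is a finite sum of Lipschitz functions times smooth fields, so it is Lipschitz on $\overline\Omega$. Equation (5) gives, almost everywhere,
$$K\sum_iw_i\phi_i=\operatorname{div}W-\sum_i\beta_iV_i\cdot\nabla\sigma-\sum_i\Phi_i\operatorname{div}V_i.\tag{12}$$
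By (11), Lemma 5 and (8), the first two terms have expectations of magnitude at most $Cd\tau$.

**The curvature term.** Define
$$\omega(t)=\frac1{(1+|t|)(1+|t|/K)},\qquad\Gamma=\sum_j\omega(g_j)H_{jj},\qquad Y=\sum_j\zeta_j\sqrt{H_{jj}} .$$
On the support of $\zeta$, we have $1/|t|\le25\,\omega(t)$. Hence $|\operatorname{div}v|\le C\Gamma$, and Cauchy–Schwarz gives $Y^2\le25S\Gamma$.

Since $H\succeq0$, we have $|H_{jk}|\le\sqrt{H_{jj}H_{kk}}$, so $|v\cdot\nabla g_j|\le Y\sqrt{H_{jj}}$. The derivatives of $S$ and $m_j$ with respect to $g_j$ have magnitude at most $C\zeta_j$; for $m_j$ this uses (10). Therefore
$$|v\cdot\nabla S|+\sum_j|v\cdot\nabla m_j|\le CY^2\le CS\Gamma .$$
The product rule, together with $\sum_j|m_j|\le S$ and $|t\rho'(t)|\le C$, now yields
$$|\operatorname{div}V_0|+\sum_j|\operatorname{div}(m_jv/S)|\le C\Gamma .$$
For the remaining part of $V_j$, every level $q$ satisfies $|q|(1+|qt|)^{-2}\le\omega(t)$. Thus $|q_j\alpha'(q_jg_j)|H_{jj}\le C\omega(g_j)H_{jj}$. Altogether, $\sum_i|\operatorname{div}V_i|\le C\Gamma$.

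Along a line in direction $j$, the function $g_j$ is nondecreasing, so
$$\int_{-1}^1\omega(g_j)H_{jj}\,du_j\le\int_{\mathbb R}\omega(t)\,dt=\frac{2K\log K}{K-1}\le4\log K .$$
Lemma 5 gives $\mathbb E_f\Gamma\le2d\tau\log K$. Substituting into (12) and applying (4) completes the proof. ∎

### B.3 Unrestricted rails

**Lemma 9.** *We have $\mathbb E_f\inf_{c\ge0}L(u,c)\ge\gamma d/3-6d\tau/K-16\sqrt{d\log K}$.*

*Proof.* **Discretization.** Put $F_c(u)=P(c)+\sum_j\ell(u_j,c)$, so that $F_c\le L$. By (3) and Lemma 6,
$$F_c(u)\ge\gamma d/3+\sum_j\phi(u_j,c).\tag{13}$$
The function $\sqrt\ell=\min\{K\operatorname{dist}(t,c\mathcal A_K),\sigma\}$ is at most $2$ and is $K$-Lipschitz in each variable. Hence $\ell$ is $4K$-Lipschitz in each variable.

For $c\ge K+2$, every nonzero grid point is at distance at least $2/K$ from $[-1,1]$, so $F_c$ no longer depends on $c$. Let $\mathcal N=\{k/K^2:1\le k\le K^2(K+2)\}$, which has at most $K^4$ elements. Rounding $c$ upward does not increase $P$, and therefore
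$$\inf_{c\ge0}F_c\ge\min_{c\in\mathcal N}F_c-4d/K .$$

**Smoothing the minimum.** For $\eta>0$, let $\pi_c(u)\propto e^{-\eta F_c(u)}$ be probability weights on $\mathcal N$. Their entropy is at most $4\log K$, so
$$\min_{c\in\mathcal N}F_c\ge\sum_c\pi_cF_c-\frac{4\log K}{\eta}.$$
We have $\partial_j\pi_c=-\eta\pi_c(\partial_jF_c-\sum_b\pi_b\partial_jF_b)$, which gives $\sum_c|\partial_j\pi_c|\le8K\eta$. Apply (5) to each constant $c$ and use $|\Phi|\le2$ to obtain
$$\sum_c\pi_c\phi(u_j,c)\ge\frac1K\,\partial_j\sum_c\pi_c\Phi(u_j,c)-16\eta .$$
Summing over $j$ and using (13) and Lemma 5, we get
$$\mathbb E_f\inf_cF_c\ge\frac{\gamma d}3-\frac{4d+2d\tau}K-16\eta d-\frac{4\log K}\eta .$$
Choose $\eta=\frac12\sqrt{(\log K)/d}$ and use $\tau\ge1$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

**Removing the regularity assumption.** Fix $D$ and $\mathcal V$, and take any sequence $s_K\in\mathcal S_{\rm mon}\cup\mathcal S_{\rm cvx}$. Condition on $(J,x_J)$, and let $c_K=s_K/M$. For any smooth probability density $\tilde f$ with compact support in $\Omega$, Lemmas 7 and 8 and the bound $|L-B|\le8d$ give
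$$\mathbb E_f[L(u,c_K)-B(c_K)]\ge-8d\|f-\tilde f\|_1-Cd\,\tau(\tilde f)\frac{\log K}K .$$
Such densities approximate $f$ in $L^1$, so the limit inferior of the left side is nonnegative. Fatou's lemma and $Z\ge L$ imply
$$\mathbb E^*Z(u,c_K)\ge\mathbb E^*B(c_K)-o(1).\tag{14}$$
Since $0\le Z(u,1)\le d$, the same approximation applies to (7). Dominated convergence then gives $\mathbb E^*Z(u,1)\to d/3$.

**Optimality and uniqueness.** Fix $\varepsilon\in(0,1)$. If $c\ge1+\varepsilon$, then $B(c)\ge(1+\varepsilon)d/3$. For all large $K$, the same holds for every $c\le1-\varepsilon$, because $P(c)=d$. Everywhere else, $B\ge\gamma d/3$, and $\gamma\to1$. Thus (14) gives
$$\frac3d\,\mathbb E^*Z(u,c_K)\ge1+\varepsilon\,\mathbb E^*\mathbf 1_{\{|c_K-1|\ge\varepsilon\}}-o(1).$$
Choosing $s_K$ within $K^{-3}$ of the infimum and using (2) proves the stated limits.

If $R_K(s_K)/R_K^{\max}\to1$, the same inequality shows that $c_K\to1$ in probability under the weighted law. That law is equivalent to $\mathcal V$, since $M>0$ almost surely, so the convergence also holds under $\mathcal V$. ∎

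### C.2 Proof of Theorem 2

Average Lemmas 7, 8 and 9 under $\mathbb E^*$ and use Lemma 6. Every rail in the corresponding family satisfies $\mathbb E^*Z\ge(\gamma-\varepsilon)d/3$, where $\varepsilon$ is, respectively,
$$\frac{150T}K,\qquad\frac{CT\log K}K,\qquad\frac{18T}K+48\sqrt{\frac{\log K}d}.$$
By (7), $\mathbb E^*Z(u,1)\le(1+T/(2K))d/3$. Hence the gain is at most $1-\gamma+\varepsilon+T/(2K)$. Finally,
$$\gamma\ge\frac{3K^2}{d+3K^2}\cdot\frac{K^2}{(K+1)^2}\ge1-\frac d{d+3K^2}-\frac2K .$$
Since $T\ge1$, all three bounds follow. ∎

### C.3 Proof of Corollary 3

Let $f_x$ be the joint density of $x$, and put $M_i=\max_{k\ne i}|x_k|$. In the definition of $T(\mathcal V)$, change variables from $u$ back to $x$. For each $i$, the terms with $J\ne i$ partition the space of $x_{-i}$, and on each of them $M=M_i$. The rescaling of $x_i$ contributes one more factor $M_i$. Thus
$$d\,\mathbb E[M^2]\,T(\mathcal V)=\sum_{i=1}^D\int M_i^3\,\operatorname{TV}_i\big(f_x\mathbf 1_{\{|x_i|<M_i\}}\big)\,dx_{-i}.$$

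By scale invariance, take the Gaussian covariance to have spectrum in $[1,\kappa]$ and the Laplace density to be $e^{-|t|}/2$. The Gaussian conditional variances are then at least one. In both cases, the density of $x_i$ given $x_{-i}$ has total variation at most one. Restriction to an interval does not increase it, so $T(\mathcal V)\le2\mathbb E[M^3]/\mathbb E[M^2]$.

A standard consequence of Borell (1974) is that $\mathbb E\|x\|^3\le C(\mathbb E\|x\|^2)^{3/2}$ for every log-concave law and every norm. Hence $T(\mathcal V)\le C(\mathbb E[M^2])^{1/2}$. A union bound gives $\mathbb E[M^2]\le C\kappa\log D$ in the Gaussian case and $\mathbb E[M^2]\le C\log^2D$ in the Laplace case. The limits now follow from Theorem 2. ∎

### C.4 Proof of Theorem 4

The upper bounds follow from Theorem 2. For the lower bounds, take $x=M(1,u)$, where $M$ is uniform on $[1,2]$ and independent of $u\sim f$. This law is admissible, and $T(\mathcal V)=\tau(f)$. A constant $c>0$ represents the rail $c\|x\|_\infty\in\mathcal S_{\ell_p}$.

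**Clipping.** Put $c=\max\{1/2,\,3K^2/(d+3K^2)\}$, and let the $u_j$ be i.i.d. uniform on $[-c,c]$. Then $\tau=1/c\le2$, and
$$\mathbb E_fZ(u,c)=K^2(1-c)^2+dc^2/3\le cd/3 .$$
By (7), $\mathbb E_fZ(u,1)\ge(1-1/K)d/3$. Therefore
$$G_K(\mathcal S_{\ell_p};\mathcal V)\ge\min\Big\{\frac12,\frac d{d+3K^2}\Big\}-\frac2K.\tag{15}$$
This also proves the last assertion of the theorem.

**Resonance.** Put $y_j=(u_j+1)/2$ and $\psi(t)=\operatorname{dist}(t,\mathbb Z)^2$. Suppose $1\le n\le K$ and $n\equiv K\pmod2$. The grid $(K/n)\mathcal A_K$ contains $\pm1$ and divides $[-1,1]$ into $n$ equal intervals, so
$$Z(u,K/n)=4(K/n)^2\sum_j\psi(ny_j).\tag{16}$$
We will use $\int_0^1\psi=1/12$ and $\int_0^1\psi(t)\cos(2\pi t)\,dt=-1/(2\pi^2)$.

Let the $y_j$ be i.i.d. with density $1-\varepsilon\cos(2\pi Ky)$ on $(0,1)$, where $\varepsilon=\min\{1,T/(4K)\}$. For $T\ge2$, we have $\tau\le1+2\varepsilon K\le T$. Also $\mathbb E\psi(Ky_j)=(1+6\varepsilon/\pi^2)/12$. For $K\ge5$, the frequency $K$ is not a multiple of $K-2$, so $\mathbb E\psi((K-2)y_j)=1/12$. By (16),
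$$G_K(\mathcal S_{\ell_p};\mathcal V)\ge1-\frac{(K/(K-2))^2}{1+6\varepsilon/\pi^2}\ge\frac\varepsilon3-\frac CK.\tag{17}$$

**Search.** Let the $y_j$ be i.i.d. uniform on $(0,1)$, so that $\tau=1$ and $\mathbb E_fZ(u,1)=d/3$. Put $N=\lceil K^{1/4}\rceil$ and $a=\min\{1,\sqrt{(\log N)/d}\}$. With $n$ ranging over $K,K-2,\dots,K-2N+2$, define
$$F(y)=\min_n\sum_j\psi(ny_j),\qquad h_n(y)=\prod_j\big(1+a\cos(2\pi ny_j)\big),\qquad h=\frac1N\sum_nh_n .$$
Each $h_n$ is nonnegative with mean one. For $n\ne n'$, we have $\mathbb E[h_nh_{n'}]=1$, while $\mathbb E[h_n^2]=(1+a^2/2)^d\le\sqrt N$. Thus $\operatorname{Var}h\le N^{-1/2}$. Bounding the minimum by its $n$th term when integrating against $h_n$ gives
$$\mathbb E[hF]\le\frac d{12}\Big(1-\frac{6a}{\pi^2}\Big).$$

Changing one coordinate changes $F$ by at most $1/4$, so the Efron–Stein (1981) inequality gives $\operatorname{Var}F\le d$. By Cauchy–Schwarz, $\mathbb EF\le\mathbb E[hF]+N^{-1/4}\sqrt d$. Once $N\ge3$, we have $\sqrt d\le ad$. Since $6/\pi^2>1/2$, it follows that $\mathbb EF\le(1-a/2)d/12$ whenever $K$ exceeds an absolute constant.

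Choose $c(u)=K/n$ for the smallest minimizing $n$. Since $(K/n)^2\le1+CK^{-3/4}$, equation (16) yields
$$G_K(\mathcal S_{\rm all};\mathcal V)\ge\frac14\min\Big\{1,\sqrt{\frac{\log K}D}\Big\}-CK^{-3/4}.\tag{18}$$

**Combining the examples.** Let $\delta$ and $\delta'$ be the first and second minima in the theorem. Equations (15) and (17) give $G^*(\mathcal S_{\ell_p})\ge\delta/C-C/K$. Since $\delta\ge C_0/K$, the error term is absorbed when $C_0$ is large. The same lower bound holds for $\mathcal S_{\rm mon}\supset\mathcal S_{\ell_p}$.

Including (18) gives $G^*(\mathcal S_{\rm all})\ge\delta'/C-CK^{-3/4}$. Here $\delta'\ge K^{-2/3}$, because $\max\{D/K^2,D^{-1/2}\}\ge K^{-2/3}$. This error term is also absorbed when $C_0$ is large. ∎

**Remark 10 (Theorem 1 fails for unrestricted rails).** This is a consequence of Kronecker's theorem. Fix $D$ and an admissible law. For almost every $y$, the nonnegative multiples of $2y$ are dense in $\mathbb R^d/\mathbb Z^d$. Given $\varepsilon>0$, some finite set $\{2ky:0\le k\le m\}$ is therefore $\varepsilon$-dense. For every $K>2m$, one of the integers $n=K-2k$ then places $ny$ within $\varepsilon$ of $\mathbb Z^d$. By (16), $\min_nZ(u,K/n)\to0$ almost surely. This minimum is at most $Z(u,1)\le d$, so dominated convergence gives $G_K(\mathcal S_{\rm all};\mathcal V)\to1$.
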